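# A RESOLUTION LIMIT FOR DENSE DEFORMABLE TEMPLATE ESTIMATION BY JOINT MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Templates and anatomical atlases are usually computed by alternating registration and averaging, that is, by maximizing over the hidden deformations instead of integrating them out. We determine the statistical price of this shortcut for dense deformations. Past a critical resolution smooth templates become unstable, and the estimate acquires a fine texture that serves only to fit the noise, however many images are observed. On a fixed grid, with a sufficiently fine template space, this makes local maxima inconsistent at every noise level, for linear and for diffeomorphic deformations. For $N$ pixels in dimension $d$, a Sobolev prior of order $r=\gamma+d/2$ with $\gamma\ge1$, and deformations of bounded distortion, the critical frequency is of order $N^{\gamma/(2\gamma+d)}$, and we find the exact order of the error beyond it. At pixel resolution the estimate is consistent modulo deformations if and only if $r>d/2+1$. In the plane its squared error is of order $\min(1,N^{1/\gamma-1})$, and its Dirichlet energy diverges for every $r$.

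## 1. Introduction

A deformable template model describes a population of images as noisy deformations of one prototype. Allassonnière, Amit and Trouvé [1] gave this idea a statistical formulation in which the template lives on the continuum, the images live on a grid, and the deformations are integrated out. The integrals can be handled by stochastic algorithms [2, 3], but these are expensive. The algorithm implemented in [1] replaces each posterior law by its mode, and thus maximizes jointly over the template and the deformations. The procedures of [13, 14], and most atlas building methods since, are of the same type.

The usual justification is that the posterior is sharply peaked when there are many pixels. Yet a simulation in [1, §4.2], with a randomly shifted step function, shows joint maximization creating structure that is absent from the true template. This raises the question of when registration can replace integration, and how large the error is when it cannot.

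Existing answers mostly concern isometric actions. Bigot and Charlier [5] give lower bounds at a fixed number of design points. Miolane, Holmes and Pennec [15] expand the bias at small noise in finite dimension. Devilliers, Allassonnière, Trouvé and Pennec prove inconsistency for isometric actions on a Hilbert space [9], and for certain non-isometric or regularized problems when the noise is large enough [10]. Structure created by aligning noise to a fixed reference is analyzed in [4, 20] for shifts and orthogonal maps, and overfitting at high frequencies is known empirically in electron microscopy [16, 17]. For dense regularized deformations we know of no determination of the order of the error, and of no result covering the local maxima to which the algorithms are actually led.

The mechanism studied here is easy to describe. Add to the template faint stripes of amplitude $\tau$ and frequency $\Omega$. A displacement of half a period reverses the stripes and hardly moves the rest of the picture. Suppose the prior can afford such displacements independently in $K$ regions. Each image then selects, region by region, the sign that agrees with its own noise. This gains about $\sigma\tau\sqrt{NK}$ per image and costs $N\tau^2$, which suggests a spurious texture of variance
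$$\tau^2\approx\sigma^2K/N,$$
whatever the sample size.

Our aim is to prove that this is the exact order of the error of the global maximizer, and that local maxima do not escape it. That oscillating variations can turn a least squares solution into a saddle point was shown by Duchamp and Stuetzle [11] for principal curves. The new step is a quantitative inequality valid at every local maximum, far from the truth as well as near it. It rests on a random variation for which the curvature term of the Hessian cancels exactly.

Section 2 sets up the model. Section 3 treats a fixed grid and general deformation models. Section 4 gives the stability inequality and the resolution limit for local maxima. Section 5 gives matching upper and lower bounds for the global maximum, and the criterion for consistency. The two longer proofs are in the appendices.

## 2. The observation model

Let $d\in\{2,3\}$ and $\mathbb T=(\mathbb R/\mathbb Z)^d$. The pixels are $x_s=s/L$ for $s\in\Lambda=(\mathbb Z/L\mathbb Z)^d$, and $N=L^d$. For a field $z:\mathbb T\to\mathbb R^d$ and a function $I$ on $\mathbb T$, put
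$$\phi_z(x)=x-z(x),\qquad zI=\big(I(\phi_z(x_s))\big)_{s\in\Lambda}.$$
Following [1], the observations are
$$y_i=f_i+\sigma\epsilon_i,\qquad f_i=z_i^0I_0,\qquad 1\le i\le n,$$
where $\sigma>0$ and the $\epsilon_i$ are independent standard Gaussian vectors. We assume $\|I_0\|_\infty\le M$ and $\operatorname{Lip}I_0\le M$. The true fields $z_i^0$ are independent of the noise, and except in Proposition 1 we condition on them.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_q$ for the norm of $L^q(\mathbb T)$. The positive constants $c,C$, and those implied by $\asymp$, may depend on $d,r,\sigma,M$ and on quantities declared fixed. They never depend on $n$ or $\Omega$, nor, outside section 3, on $L$.

2.1. **The template model.** For an integer $\Omega\ge1$, let $V_p$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le\Omega$. This is a kernel model as in [1], with the Dirichlet kernel and a regular lattice of landmarks. *Pixel resolution* means $\Omega\asymp L$.

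We measure errors modulo deformations, so that a mere change of coordinates is not counted against the estimate. For $q\in\{2,\infty\}$, let
$$\operatorname{err}_q(I)=\inf\{\|I-I_0\circ\psi\|_q:\ \psi\text{ a 4-bi-Lipschitz homeomorphism of }\mathbb T\}.$$
Any larger constant could replace 4.

Let $F_j$ be the Fejér kernel, with coefficients $(1-|k|/j)_+$. For an integer $a\ge2$, let $W_{j,a}$ be the $d$-fold tensor product of $(aF_{aj}-F_j)/(a-1)$. Its Fourier coefficients lie in $[0,1]$, equal 1 for $|k|_\infty\le j$, and vanish for $|k|_\infty\ge aj$. Moreover $\|W_{j,a}\|_1\le((a+1)/(a-1))^d$.

With $W=W_{\Omega,2}$, every $I\in V_p$ satisfies $I=W*(I-g)+W*g$. For Lipschitz $g$, Bernstein's inequality therefore gives
$$\|\nabla I\|_q\le C_d\big(\Omega\|I-g\|_q+\operatorname{Lip}g\big),\qquad\text{hence}\qquad \|\nabla I\|_q\le C\big(1+\Omega\operatorname{err}_q(I)\big).\tag{1}$$

2.2. **The deformation model.** Dense deformations belong to $V_g=H^r(\mathbb T,\mathbb R^d)$, where
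$$\|z\|_{H^r}^2=\sum_k(1+|k|^2)^r|z[k]|^2,\qquad \gamma=r-d/2>0,$$
and the $z[k]$ are the Fourier coefficients. The prior is the centered Gaussian field with reproducing kernel space $V_g$. The number $\gamma$ is the regularity of its sample paths.

2.3. **Joint maximization.** We put a flat prior on $V_p$. The approximation with modes of [1, §4.2] is then alternating minimization of
$$J(I,z_1^n)=\sum_{i=1}^n\Big(|y_i-z_iI|^2+\lambda\|z_i\|_{H^r}^2\Big).\tag{2}$$
The Bayesian weight is $\lambda=\sigma^2$, and maxima of the joint posterior are minima of $J$. At a minimum $(\hat I,\hat z_1^n)$ we denote the residuals by $\rho_i=y_i-\hat z_i\hat I$. The results involve the quantities
$$K_\lambda=\min\big\{(\Omega^2/\lambda)^{d/2\gamma},\ \Omega^d\big\},\qquad \Omega_*=N^{\gamma/(2\gamma+d)}.$$
The first is the number of regions mentioned in the introduction. The reciprocal of the second is the usual rate for estimating a function of regularity $\gamma$ from $N$ noisy values. It can be read as the accuracy of a single registration.

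## 3. Estimation on a fixed grid

We first record that integrating out the deformations does recover the template. The argument is the deconvolution idea of [6].

**Proposition 1.** *Let $\Omega<L/2$, let $I_0$ belong to a closed ball of $V_p$, and draw the $z_i^0$ independently from the Gaussian prior, with any $r>d/2$. With the prior and $\sigma$ known, the maximizer of the marginal likelihood over this ball tends to $I_0$ in probability as $n\to\infty$.*

*Proof.* Each $z(x)$ has law $\mathcal N(0,v\,\mathrm{Id})$, with $v$ independent of $x$. Under the template $I$, the mean image is therefore $\sum_kI[k]e^{-2\pi^2v|k|^2}e^{2\pi\mathrm ik\cdot x_s}$. This determines $I$, since $\Omega<L/2$. The log-likelihood is continuous in $I$, bounded above, and integrable. Wald's theorem [19, Theorem 5.14] applies. □

Now let the deformations have a finite dimensional parameter $\beta$, which sends pixel $s$ to $X_s(\beta)\in\mathbb T$. The criterion is
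$$J(I,\beta_1^n)=\sum_i\Big(\sum_s\big(y_i(s)-I(X_s(\beta_i))\big)^2+R(\beta_i)\Big).$$
Fix $A>0$ and consider two classes of models.

**(L)** The linear model of [1]: $X_s(\beta)=x_s-\sum_lK_g(x_s,g_l)\beta(l)$, with a scalar kernel $K_g>0$. The penalty $R$ is a quadratic form of norm at most $A$, which may depend on the data.

**(D)** The maps $X_s$ and $R\ge0$ are $C^2$, and $R\to\infty$ at infinity. For every $\beta$, the points $X_s(\beta)$ are distinct and each differential $dX_s(\beta)$ is nonzero. Any smooth family of diffeomorphisms, composed with a free translation, gives such maps $X_s$.

**Theorem 1** (Inconsistency at every noise level)**.** *Fix the grid, $\sigma>0$, and a model of class (L) or (D). There are $c>0$ and $\Omega_0$ such that almost surely, for all large $n$ and all $\Omega\ge\Omega_0$, every local minimum of $J$ satisfies*
$$\operatorname{err}_\infty(\hat I)\ge c,$$
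*provided, in case (D), that $\sum_iR(\hat\beta_i)\le An$.*

For $A$ large, the last condition holds for any descent algorithm started from $(0,0)$. In [1] the noise level and the covariance are also estimated, so that $R(\beta)=\hat\sigma^2\beta^t\hat\Gamma_g^{-1}\beta$. Case (L) then shows that a fixed neighborhood of the true parameter eventually contains no local maximum of the joint posterior.

*Proof.* We may assume $\|\hat I\|_\infty\le M+1$, since otherwise the error is at least 1. Call an image bright if all its values exceed $M+2$. Almost surely, for large $n$, a proportion at least $\pi_0>0$ of the images are bright. All their residuals are at least 1.

In case (L), let $\mathcal G$ be the set of bright images. In case (D), let $\mathcal G$ be the set of $i$ for which $\hat\beta_i$ lies in the compact set $\{R\le2A/\pi_0\}$. In both cases
$$\bar\rho:=\frac1n\sum_{i\in\mathcal G}|\rho_i|\ge\pi_0/2 .$$

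Let $h(x)=\sin(2\pi k\cdot x+\theta)$, and let $\operatorname{Av}$ denote the uniform average over $|k|_\infty\le\Omega$ and $\theta\in[0,2\pi]$. Put
$$w_i=\sum_s\rho_i(s)\,dX_s(\hat\beta_i)^t\,\nabla h(X_s(\hat\beta_i)).$$
We claim that for large $\Omega$,
$$\operatorname{Av}|w_i|\ge c\,\Omega|\rho_i|,\qquad i\in\mathcal G.\tag{3}$$

In case (D), the points $X_s(\hat\beta_i)$ are uniformly separated. Summation by parts gives $\operatorname{Av}k_jk_le^{2\pi\mathrm ik\cdot x}=O(\Omega)$, uniformly for $x$ away from 0. The off-diagonal terms of $\operatorname{Av}|w_i|^2$ are thus $O(\Omega|\rho_i|^2)$, while the diagonal terms sum to at least $c\Omega^2|\rho_i|^2$. Since $|w_i|\le C\Omega|\rho_i|$, (3) follows.

In case (L), divide $(\mathbb R/\mathbb Z)^\Lambda$ into $6^N$ equal cubes. For at least $6^{-N}\Omega^d$ values of $k\in\{0,\dots,\Omega\}^d$, the points $(k\cdot X_s(\hat\beta_i))_s$ lie in the same cube. Taking differences gives as many frequencies with $\cos(2\pi k\cdot X_s(\hat\beta_i))\ge1/2$ for all $s$. Half of them have $|k|\ge c\Omega$. The numbers $\rho_i(s)K_g(x_s,g_1)$ are positive, so the $\beta(1)$ component of $w_i$ already gives (3).

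For $i\in\mathcal G$, choose a unit vector $b_i$ with $b_i\cdot w_i=|w_i|$. Put $b_i=0$ for the other indices. Given $\tau>0$, move along the line $(\hat I+th,\hat\beta_i+t\tau b_i)$. If $\mu(t)$ is a fitted value, then
$$\tfrac12\tfrac{d^2}{dt^2}(y-\mu)^2=(\mu')^2-(y-\mu)\mu''.\tag{4}$$
Let $g=\|\nabla\hat I\|_\infty$, so that $\|\nabla^2\hat I\|_\infty\le C\Omega g$. At $t=0$ we have
$$\mu'=h+O(\tau g),\qquad \mu''=2\tau\nabla h\cdot dX_sb_i+O(\tau^2\Omega g|b_i|).$$
The second derivative of $J$ is nonnegative. Averaging it and using (3) gives
$$c\tau\Omega\bar\rho\le N+C\tau^2(g^2+\Omega g\bar\rho+1)\qquad\text{for all }\tau>0.$$
Hence $(\Omega\bar\rho)^2\le C(g^2+\Omega g\bar\rho+1)$, so $\Omega\bar\rho\le C(g+1)$. By (1), $\operatorname{err}_\infty(\hat I)\ge c\bar\rho-C/\Omega$. □

## 4. Local maxima with dense deformations

The constants of Theorem 1 depend on the grid. To see what happens when pixels are numerous, we return to (2).

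Throughout this section the penalty may be replaced by any quadratic form $Q$ on $V_g$ with $0\le Q\le\lambda\|\cdot\|_{H^r}^2$. Both $Q$ and $\lambda$ may depend on the data. This includes a covariance learned by the update [1, (13)], which always dominates $a_g/(n+a_g)$ times the prior covariance.

4.1. **The stability inequality.** Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$. For an integer $m\ge1$ and $a\in\mathbb T$, let $\chi_a(x)=\chi(m(x-a))$ on the cube $a+[0,1/m)^d$, and $\chi_a=0$ elsewhere. Let
$$\mathcal B=\{k\in\mathbb Z^d:\ |k|_\infty\le\Omega,\ k_1\ge\Omega/2\}.$$
Define a seminorm on $\mathbb R^\Lambda$ by
$$\Phi_z(v)=\sqrt{\frac{m^d}N}\ \operatorname*{Av}_{k\in\mathcal B,\ a\in\mathbb T}\Big|\sum_sv(s)\chi_a(x_s)e^{2\pi\mathrm ik\cdot\phi_z(x_s)}\Big|.$$
It measures the local content of $v$ at the finest frequencies of the template. At a local minimum, put
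$$X_{is}=\phi_{\hat z_i}(x_s),\qquad G^2=\frac1{nN}\sum_{i,s}|\nabla\hat I(X_{is})|^2,\qquad \bar\Phi=\frac1n\sum_i\Phi_{\hat z_i}(\rho_i).$$

**Proposition 2.** *For arbitrary data, every local minimum of $J$ satisfies, for every $m\ge1$,*
$$2\,\Omega^2m^d\,\bar\Phi^2\le NG^2+C\lambda m^{2r},\tag{5}$$
*where $C$ depends only on $d$, $r$ and $\chi$.*

*Proof.* Write $\partial$ for the derivative along the first basis vector $\mathbf e_1$. Stationarity in $I$ gives
$$\sum_{i,s}\rho_i(s)P(X_{is})=0\qquad\text{for all }P\in V_p.\tag{6}$$
Take $k\in\mathcal B$, $\theta\in[0,2\pi]$, $a\in\mathbb T$ and $\tau>0$. Put
$$h(x)=\sin(2\pi k\cdot x+\theta),\qquad u_i=\tau\sum_b\xi_{ib}\chi_b .$$
Here $b$ runs over the $m^d$ points of $a+m^{-1}\mathbb Z^d$ in $\mathbb T$, and $\xi_{ib}\in\{-1,1\}$ is the sign of $\sum_s\rho_i(s)\chi_b(x_s)\partial h(X_{is})$. The supports of the $\chi_b$ are disjoint. Hence $\|u_i\|_{H^j}\le C\tau m^j$ for each integer $j\ge0$, and by interpolation $\|u_i\|_{H^r}\le C\tau m^r$.

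Apply (4) along the line $(\hat I+th,\ \hat z_i-tu_i\mathbf e_1)$. We get
$$0\le\sum_{i,s}\Big[(h+u_i\partial\hat I)^2-2\rho_i(s)u_i\partial h-\rho_i(s)u_i^2\partial^2\hat I\Big]+Cn\lambda\tau^2m^{2r},$$
where $u_i$ is evaluated at $x_s$ and the other functions at $X_{is}$. Now average uniformly over $(k,\theta,a)$.

The function $u_i^2$ does not depend on the signs, and its average is the constant $\tau^2\|\chi\|_2^2$. Since $\partial^2\hat I\in V_p$, the third term averages to zero by (6). The first term contributes at most $nN(1+2\tau^2G^2)$.

For the second term, use $\operatorname{Av}_\theta|\operatorname{Re}(e^{\mathrm i\theta}w)|=2|w|/\pi$ and $k_1\ge\Omega/2$. By the choice of the signs, this term contributes at most $-4\tau n\Omega\sqrt{Nm^d}\,\bar\Phi$. Thus
$$4\tau\Omega\sqrt{Nm^d}\,\bar\Phi\le N+\tau^2(2NG^2+C\lambda m^{2r})$$
for all $\tau>0$. The discriminant condition is (5). □

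**Corollary 1.** *With probability at least $1-e^{-cnN}$, if $\Omega\ge C$ and $\lambda L^{2\gamma}\le c\Omega^2$, then every local minimum of $J$ has $\operatorname{err}_\infty(\hat I)\ge c$.*

*Proof.* Again we may assume $\|\hat I\|_\infty\le M+1$. With the stated probability, a fixed proportion of the pairs $(i,s)$ have $\sigma|\epsilon_i(s)|\ge2M+2$, and hence $|\rho_i(s)|\ge1$. Take $m=L$. Each window contains at most one pixel, so $\Phi_z(v)=\|\chi\|_1N^{-1}\sum_s|v(s)|$ and $\bar\Phi\ge c$. Now (5) gives $G\ge c\Omega$, and (1) applies. □

For $r<d/2+1$, fixed $\lambda$, pixel resolution and large $L$, all local maxima therefore fail. This includes the setting of Proposition 1, in which the marginal likelihood succeeds.

4.2. **The resolution limit.** For smoother priors we need larger windows, and we must show that the fitted deformations cannot hide the noise from $\Phi$. Fix $A\ge1$ and $p\in(d/2,2]$. Call $z$ *regular* if $\phi_z$ is $A$-bi-Lipschitz on $\mathbb T$ and $\|z\|_{H^p}\le A$.

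**Theorem 2** (Resolution limit)**.** *Assume $\Omega\le L$ and $N\le c\,\Omega^{d+2p-2}$. For any $n\ge1$ and any true deformations, the following holds with probability at least $1-Ce^{-c\Omega^d}$, simultaneously for all $\lambda$ with $K_\lambda\ge C$. Every local minimum of $J$ at which at least $n/A$ of the fields $\hat z_i$ are regular satisfies*
$$\|\nabla\hat I\|_\infty^2\ge c\,\frac{\Omega^2K_\lambda}N .$$
*If all the fields are regular, the same bound holds for $\|\nabla\hat I\|_2^2$.*

*Proof.* See Appendix A. □

When $\Omega^2K_\lambda/N$ is large, (1) turns the conclusion into $\operatorname{err}_q(\hat I)^2\ge cK_\lambda/N$ for the corresponding $q$. For fixed $\lambda$ and $\gamma>1$, we have
$$\Omega^2K_\lambda/N\asymp(\Omega/\Omega_*)^{2+d/\gamma}.$$
For large $L$, the condition on $N$ then holds throughout the range $\Omega\ge\Omega_*$ if $p=2$. At pixel resolution it holds for every allowed $p$.

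In the plane, at pixel resolution, the bound is $cK_\lambda$, which diverges whenever $\lambda=o(N)$. Thus no tuning of $\lambda$ that lets the data term dominate can keep both the template gradient bounded and the deformations regular.

## 5. Consistency at high resolution

We now turn to the global minimum. To exclude folding we minimize (2) over $V_p\times\mathcal Z^n$, where
$$\mathcal Z=\{z\in V_g:\ \operatorname{Lip}z\le1/2\}.$$
For $z\in\mathcal Z$, the map $\phi_z$ is a 2-bi-Lipschitz homeomorphism. On the true fields we assume
$$\operatorname{Lip}z_i^0\le\frac14,\qquad \frac1n\sum_i\sum_{|k|_\infty\le j}(1+|k|^2)^r|z_i^0[k]|^2\le Mj^d\quad\text{for all }j\ge1.\tag{H}$$
The second condition holds for fields bounded in $V_g$, and it also allows the roughness of draws from the prior. In particular, let $\gamma>1$ and draw the fields independently from the prior conditioned on $\operatorname{Lip}z\le1/4$. Then (H) holds almost surely for large $n$, with a suitable $M$.

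Let $\hat\sigma^2=(nN)^{-1}\sum_i|\rho_i|^2$ be the estimated noise variance.

**Theorem 3** (Exact order of the error)**.** *Fix $\lambda>0$ and assume (H). Let $n\ge CN\log N$ and $\Omega\le\kappa_0L$, where $\kappa_0>0$ depends only on $d$. Then $J$ attains its minimum on $V_p\times\mathcal Z^n$. With probability tending to one as $L\to\infty$, uniformly in $n$ and $\Omega$, every minimizer has the following properties.*

*(a) If $\gamma\ge1$, then*
$$\operatorname{err}_2(\hat I)^2\le C\Big(\frac1{\Omega^2}+\frac{\Omega^{d/\gamma}}N\Big),\qquad 1+\|\nabla\hat I\|_2^2\asymp1+\Big(\frac\Omega{\Omega_*}\Big)^{2+d/\gamma}.$$
*If moreover $\Omega\ge C\Omega_*$, then*
$$\operatorname{err}_2(\hat I)^2\asymp\sigma^2-\hat\sigma^2\asymp\frac{\Omega^{d/\gamma}}N .$$

*(b) If $\gamma\le1$ and $\Omega\ge\kappa L$ for a fixed $\kappa>0$, then*
$$\operatorname{err}_2(\hat I)\ge c,\qquad \sigma^2-\hat\sigma^2\ge c,\qquad \|\nabla\hat I\|_2\ge cL .$$

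*Proof.* See Appendix B. □

Beyond the critical frequency, the gradient energy of the global minimizer thus has exactly the order that Theorem 2 forces on local minima. Taking $\Omega$ proportional to $L$ gives the following.

**Corollary 2** (Consistency criterion)**.** *In the setting of Theorem 3, let $\Omega=\lfloor\kappa L\rfloor$ with $0<\kappa\le\kappa_0$ fixed, and let $L\to\infty$. Then $\operatorname{err}_2(\hat I)\to0$ in probability if and only if*
$$r>d/2+1 .$$
*If $d=2$, or if $d=3$ and $\gamma<3$, then with probability tending to one $\operatorname{err}_2(\hat I)^2\asymp\min(1,N^{1/\gamma-1})$. In these cases $\|\nabla\hat I\|_2\to\infty$ in probability.*

The threshold is the condition for $V_g$ to embed in $C^1$. It is the admissibility condition of diffeomorphic matching [21], which appears here for a statistical reason, since invertibility was already imposed. Second order penalties ($r=2$) fail the criterion in both dimensions.

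## 6. Discussion

Joint maximization has a resolution limit that additional images do not move. Below the frequency $\Omega_*$, in the setting of Theorem 3(a), it recovers the template modulo deformations to accuracy $O(1/\Omega)$. Well above that frequency, almost all of the gradient energy of the estimate is spurious. The sharpness of an atlas is therefore not in itself evidence of its quality.

The results have several restrictions. They use a periodic domain, band-limited templates and white Gaussian noise. Theorems 1 and 2 concern local maxima, and do not exclude that an algorithm stops at a saddle point. Theorem 2 says that either the deformations or the template must lose regularity, but not which. Theorem 3 uses a fixed penalty and a bound on the distortion. Large deformation metrics are covered only on a fixed grid, and we have not determined their rates at high resolution.

## Appendix A. Proof of the resolution limit

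Both appendices use three standard facts. By *entropy* we mean the logarithm of the covering number.

- **Concentration** [8]. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\ell^2}$. The same holds for deviations below the mean.
- **Dudley's bound** [8]. If $S$ lies in a Euclidean ball of radius $T$ and has entropy $\mathcal H(\delta)$ at scale $\delta$, then $E\sup_{v\in S}\langle\epsilon,v\rangle\le C\int_0^{2T}\mathcal H(\delta)^{1/2}d\delta$.
- **Sobolev entropy** [7, 12]. A ball of radius $R$ in $H^p(\mathbb T)$ has entropy at most $C(R/\delta)^{d/p}$. This holds in $L^2$ if $p>0$, and in the uniform norm if $p>d/2$.

The first lemma is a sampling inequality of Plancherel–Pólya type. The next two show that $\Phi$ detects the noise uniformly over all smooth fits.

**Lemma 1.** *Let $\Omega\le L$, let $\phi_z$ be $A$-bi-Lipschitz, and put $X_s=\phi_z(x_s)$. For every complex trigonometric polynomial $P$ with frequencies $|k|_\infty\le\Omega$,*
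$$\sum_s\sup_{|x-X_s|\le4/\Omega}|P(x)|^2\le C_{d,A}N\|P\|_2^2 .$$
*In particular, if $\|z-z'\|_\infty\le\delta\le1/\Omega$, then $|zP-z'P|\le C\sqrt N\,\delta\|\nabla P\|_2$.*

*Proof.* Since $P=W*P$, we have $|P|^2\le\|W\|_1\,|W|*|P|^2$. Also $|W|\le CU$, where $U(x)=\prod_j\Omega(1+\Omega|x_j|)^{-2}$ and $|x_j|$ is the distance from the $j$th coordinate to $\mathbb Z$. The function $U$ changes by a bounded factor over distances $4/\Omega$. A cube of side $1/\Omega$ contains at most $CN/\Omega^d$ of the points $X_s$, so $\sum_sU(X_s-x)\le CN$ for all $x$. Integrating against $|P(x)|^2$ proves the first claim. For the second, apply the first to $\nabla P$. □

In the rest of this appendix, $1\le m\le\Omega\le L$ and $\nu=\Omega^{d/2}\le\sqrt N$.

**Lemma 2.** *There is $c_0>0$ such that, if $z$ is regular, $\|z-z'\|_\infty\le\delta\le1/\Omega$ and $v\in\mathbb R^\Lambda$, then*
$$\Phi_z(v)\le C\frac{|v|}\nu,\qquad|\Phi_z(v)-\Phi_{z'}(v)|\le C\Omega\delta\frac{|v|}\nu,\qquad E\,\Phi_z(v+\sigma\epsilon)\ge4c_0 .$$

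*Proof.* The dual form of Lemma 1 is
$$\sum_{|k|_\infty\le\Omega}\Big|\sum_sv(s)e^{2\pi\mathrm ik\cdot X_s}\Big|^2\le CN|v|^2 .$$
Apply it to the vector $(v(s)\chi_a(x_s))_s$. Since $|\mathcal B|\ge\nu^2/2$ and $\operatorname{Av}_a\chi_a(x)^2\le m^{-d}$, Cauchy–Schwarz gives the first bound. The second follows in the same way from the dual form of $|zP-z'P|\le C\sqrt N\Omega\delta\|P\|_2$.

By symmetry of $\epsilon$ and the triangle inequality, $E\Phi_z(v+\sigma\epsilon)\ge\sigma E\Phi_z(\epsilon)$. Put $S(a)=m^dN^{-1}\sum_s\chi_a(x_s)^2$. Either the real or the imaginary part of the Gaussian sum in $\Phi_z(\epsilon)$ carries at least half of its variance. Hence $E\Phi_z(\epsilon)\ge\pi^{-1/2}\operatorname{Av}\sqrt S$. Finally, $S\le2^d$ and $\operatorname{Av}S=\|\chi\|_2^2$, so $\operatorname{Av}\sqrt S\ge2^{-d/2}\|\chi\|_2^2$. □

**Lemma 3.** *Fix $B>0$. There is $\eta_1\in(0,1)$ with the following property. Suppose $N\le\eta_1^2\Omega^{d+2p-2}$, and put $R_1=\eta_1\Omega\nu/\sqrt N$. For each $i$, with probability at least $1-Ce^{-c\Omega^d}$,*
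$$\Phi_z(y_i-zI)\ge c_0$$
*for all $m\le\Omega$, all regular $z$, and all $I\in V_p$ such that $\|I\|_{H^1}\le R_1$ and $|y_i-zI|\le B\sqrt N$.*

*Proof.* Let $\eta\in(0,1)$. Choose a net of the regular fields in the uniform norm, with mesh $\delta=\eta\nu/(\Omega\sqrt N)\le1/\Omega$. Choose a net of $\{I\in V_p:\|I\|_{H^1}\le R_1\}$ in $L^2$, with mesh $\eta\nu/\sqrt N$. We take both nets inside the sets they cover. The logarithm of the number of pairs of net points is at most
$$C\big((\eta_1/\eta)^{d/p}+(\eta_1/\eta)^d\big)\Omega^d.\tag{7}$$

Let $(z,I)$ be as in the statement, and let $(z',I')$ be the nearest pair. Since $R_1\le\Omega$, Lemma 1 gives $|zI-z'I'|\le C\eta\nu$. By Lemma 2,
$$\Phi_z(y_i-zI)\ge\Phi_{z'}(y_i-zI)-CB\eta\ge\Phi_{z'}(y_i-z'I')-C(B+1)\eta .$$
Fix $\eta$ so that the last term is at most $c_0$.

For fixed $(m,z',I')$, Lemma 2 and concentration give
$$P\big(\Phi_{z'}(y_i-z'I')<2c_0\big)\le e^{-c'\Omega^d},$$
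with $c'$ independent of $\eta_1$. Choose $\eta_1$ so that (7) is at most $c'\Omega^d/2$, and take a union bound over the pairs and over $m$. □

*Proof of Theorem 2.* With probability at least $1-e^{-cnN}$, we have $\sum_i|y_i|^2\le CnN$. By (6) with $P=\hat I$,
$$\sum_i\big(|\rho_i|^2+|\hat z_i\hat I|^2\big)=\sum_i|y_i|^2 .$$
Hence, for a suitable fixed $B$, all but $n/4A$ indices satisfy $|\rho_i|,|\hat z_i\hat I|\le B\sqrt N$. By Markov's inequality, with probability at least $1-Ce^{-c\Omega^d}$, the conclusion of Lemma 3 fails for at most $n/4A$ indices. Neither event involves $\lambda$. On their intersection, at least $n/2A$ indices have both properties and a regular field $\hat z_i$.

Take one such index. Apply Lemma 1 and the Poincaré inequality to $\hat I-\int\hat I$. This gives $|\int\hat I|\le B+C\|\nabla\hat I\|_2$, and therefore
$$\|\hat I\|_{H^1}\le C'(1+\|\nabla\hat I\|_2).$$
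Since $p\le2$, the hypothesis on $N$, with $c$ small enough, ensures both that Lemma 3 applies and that $R_1\ge2C'$.

If $\|\hat I\|_{H^1}>R_1$, then
$$\|\nabla\hat I\|_2^2\ge(R_1/2C')^2\ge c\Omega^2K_\lambda/N,$$
and we are done.

Otherwise Lemma 3 gives $\bar\Phi\ge c_0/2A$ for every $m\le\Omega$. Take $m=\lfloor\eta_2K_\lambda^{1/d}\rfloor$, with $\eta_2$ a small constant. Then $m\ge1$ because $K_\lambda\ge C$, and $\lambda m^{2r}\le\eta_2^{2\gamma}\Omega^2m^d$. So (5) yields $NG^2\ge c\Omega^2K_\lambda$.

We always have $G\le\|\nabla\hat I\|_\infty$. If all the fields are regular, Lemma 1 also gives $G\le C\|\nabla\hat I\|_2$. □

## Appendix B. Proof of the theorem on the exact order of the error

Lemma 4 passes from the pixels to the continuum. Lemma 5 shows how much a striped template gains by fitting the noise. Lemma 6 shows that such a gain requires a large gradient. Put
$$K=K_1,\qquad\alpha=\frac d{2r}<1,\qquad D=N^\alpha+\frac N{\Omega^2},\qquad J_0=\sigma^2\sum_i|\epsilon_i|^2 .$$
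For $(I,z_1^n)\in V_p\times\mathcal Z^n$, let $\Delta_i=z_iI-f_i$ and $t_i^2=|\Delta_i|^2+\lambda\|z_i\|_{H^r}^2$. Then
$$J-J_0=\sum_i\big(t_i^2-2\sigma\langle\epsilon_i,\Delta_i\rangle\big).\tag{8}$$

**Lemma 4.** *There is $\kappa_0=\kappa_0(d)\le1/3$ such that, if $\Omega\le\kappa_0L$, then for every $i$*
$$\operatorname{err}_2(I)\le C\Big(\frac{|\Delta_i|}{\sqrt N}+\frac1L\Big),\qquad N\|\nabla I\|_2^2\le C\big(N+\Omega^2|\Delta_i|^2\big).$$

*Proof.* Let $g=I_0\circ\psi$, where $\psi=\phi_{z_i^0}\circ\phi_{z_i}^{-1}$ is 4-bi-Lipschitz. At $X_s=\phi_{z_i}(x_s)$ we have $(I-g)(X_s)=\Delta_i(s)$. The cells $\phi_{z_i}(x_s+[0,1/L)^d)$ partition $\mathbb T$. Each has volume at most $2^d/N$ and lies within $4/L$ of $X_s$. Lemma 1, applied to $\nabla I$, gives
$$\|I-g\|_2\le C_d\Big(\frac{|\Delta_i|}{\sqrt N}+\frac{\|\nabla I\|_2+\operatorname{Lip}g}L\Big).$$
Insert the first inequality of (1). For $\kappa_0$ small, the resulting term $C_d'(\Omega/L)\|I-g\|_2$ is absorbed on the left. This proves the first claim, and the second follows from (1). □

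**Lemma 5.** *With probability at least $1-e^{-cn}$, we have $\inf J-J_0\le n(CD-cK)$.*

*Proof.* We first smooth the truth. By Jackson's theorem there is $\tilde I\in V_p$ with $\|\tilde I-I_0\|_\infty\le C/\Omega$. Put $j=\lceil N^{1/2r}\rceil$ and $\tilde z_i=W_{j,21}*z_i^0$. Then $\operatorname{Lip}\tilde z_i\le(1.1)^3/4<1/3$. Condition (H), summed over dyadic shells, gives
$$\frac1n\sum_i\|\tilde z_i\|_{H^r}^2\le Cj^d,\qquad\frac1n\sum_i\|\tilde z_i-z_i^0\|_2^2\le Cj^{-2\gamma}.$$
Any 1-Lipschitz field $w$ satisfies $\sum_s|w(x_s)|^2\le CN(\|w\|_2^2+L^{-2})$. Consequently
$$\frac1n\sum_i\Big(\|\tilde z_i\|_{H^r}^2+\sum_s|\tilde z_i(x_s)-z_i^0(x_s)|^2\Big)\le CD.\tag{9}$$

Let $m=\lfloor\eta K^{1/d}\rfloor$, where $\eta$ is a small constant chosen below. If $m=0$, then $K\le C\le CD$. In that case the claim follows by evaluating (8) at $(\tilde I,\tilde z_1^n)$ and using (9) and a Gaussian tail bound.

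If $m\ge1$, consider the trial points
$$I=\tilde I+\tau h,\qquad z_i=\tilde z_i-\frac{\mathbf e_1}{2\Omega}\sum_b\xi_{ib}\chi_b,\qquad\xi_{ib}\in\{0,1\}.$$
Here $b$ runs over $m^{-1}\mathbb Z^d/\mathbb Z^d$, and $h(x)$ is either $\cos(2\pi\Omega\,\mathbf e_1\cdot x)$ or $\sin(2\pi\Omega\,\mathbf e_1\cdot x)$. Since $m\le\eta\Omega$, we have $z_i\in\mathcal Z$ for small $\eta$. Since $m^{2\gamma}\le\eta^{2\gamma}\Omega^2$, (9) gives, for every choice of $\xi$,
$$\frac1n\sum_it_i^2\le C_2\big(D+N\tau^2+\eta^{2\gamma}m^d\big).\tag{10}$$

On the pixels of the cube $b+[0,1/m)^d$, the vector $\Delta_i$ takes one of two deterministic values, $\Delta_{ib}^0$ or $\Delta_{ib}^1$, according to $\xi_{ib}$. Let $Y=\max_\xi\sum_i\langle\epsilon_i,\Delta_i\rangle$. The maximization separates over the pairs $(i,b)$, so
$$EY=(2\pi)^{-1/2}\sum_{i,b}|\Delta_{ib}^1-\Delta_{ib}^0|.$$
The number of pixels where $\chi_b=1$ is of order $N/m^d$. At these pixels the shift reverses $h$, so
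$$(\Delta_{ib}^1-\Delta_{ib}^0)(s)=-2\tau h(\phi_{\tilde z_i}(x_s))+O(1/\Omega).$$
For one of the two choices of $h$, the mean of $h(\phi_{\tilde z_i}(x_s))^2$ over these pixels is at least $1/2$ for at least half of the pairs $(i,b)$. This choice does not depend on the noise. With it,
$$2\sigma EY\ge n\big(c_2\tau\sqrt{Nm^d}-C\sqrt{Dm^d}\big).\tag{11}$$

Take $\tau=\eta'\sqrt{m^d/N}$ with $\eta'=c_2/4C_2$. Then take $\eta$ so small that $C_2\eta^{2\gamma}\le c_2\eta'/4$. By (10), (11) and Young's inequality,
$$\max_\xi\sum_it_i^2-2\sigma EY\le n(CD-cK).$$
By (10), $Y$ is a $C\sqrt{n(D+K)}$-Lipschitz function of the noise. For any small fixed $c'>0$, we therefore have $Y\ge EY-c'n(D+K)$ with probability at least $1-e^{-cn}$. Evaluate (8) at the maximizing $\xi$. □

**Lemma 6.** *Fix $B>0$, and let $n\ge CN\log N$. With probability at least $1-Ce^{-cn}$, for all $z_1^n\in\mathcal Z^n$ and all $I\in V_p$ with $\|I\|_2\le B$,*
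$$J-J_0\ge\frac12\sum_it_i^2-Cn\big(1+(N\|\nabla I\|_2^2)^\alpha\big).$$

*Proof.* We use the peeling method for penalized least squares [18]. First fix $I$ and $i$, and put $H=(N\|\nabla I\|_2^2)^\alpha$. The set $\mathcal Z$ is convex. Integrating along a segment and applying Lemma 1 gives
$$|zI-z'I|\le C\sqrt N\|\nabla I\|_2\|z-z'\|_\infty,\qquad z,z'\in\mathcal Z .$$
The set $\{\Delta_i:t_i\le T\}$ therefore has entropy at most $CH(T/\delta)^{2\alpha}$. It lies in the ball of radius $T$. Since $\alpha<1$, Dudley's bound shows that the supremum of $\langle\epsilon_i,\Delta_i\rangle$ over this set has mean at most $CT\sqrt H$.

Apply concentration with $T=2^l$, $l\ge1$. For $x>0$, outside an event of probability $\sum_{l\ge1}e^{-x-l}\le e^{-x}$, all these suprema are at most $2^l(C\sqrt H+\sqrt{2(x+l)})$. Given $z_i$, use the least $l\ge1$ with $t_i\le2^l$, so that $2^l\le2+2t_i$. Young's inequality gives
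$$2\sigma\langle\epsilon_i,\Delta_i\rangle-\tfrac12t_i^2\le C(1+H+x)\qquad\text{for all }z_i\in\mathcal Z .$$

The suprema over $z_i$ of the left side are independent as $i$ varies. Each is stochastically dominated by $C(1+H+\zeta)$, where $\zeta$ is a standard exponential variable. Their sum thus exceeds $Cn(5+H)$ with probability at most $e^{-n}$.

Now take an $N^{-2}$-net, in $L^2$, of the ball of radius $B$ in $V_p$. Since $\dim V_p\le N$, it has at most $e^{CN\log N}$ points, and a union bound applies. Replacing $I$ by its nearest net point changes each $\Delta_i$ by at most $CN^{-3/2}$, and changes $\sqrt N\|\nabla I\|_2$ by at most $C$. Also $|\Delta_i|\le C\sqrt N$ by Lemma 1. On the event $\sum_i|\epsilon_i|^2\le2nN$, the resulting errors are absorbed in $Cn(1+H)$. Conclude with (8). □

*Proof of Theorem 3.* By Lemma 4, the sublevel sets of $J$ are bounded in $V_p\times V_g^n$. The set $\mathcal Z$ is closed and convex, and $J$ is weakly lower semicontinuous. So a minimizer exists.

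On the event $\sum_i|\epsilon_i|^2\le2nN$, comparison with $J(0,0)$ gives $\sum_i|\Delta_i|^2\le CnN$ at any minimizer. Lemma 4 then gives $\|\hat I\|_2\le B$ for a fixed $B$. We work on this event and on those of Lemmas 5 and 6. Put $g=\|\nabla\hat I\|_2$ and $\bar t^{\,2}=n^{-1}\sum_it_i^2$. The two lemmas give
$$\tfrac12\bar t^{\,2}+cK\le CD+C(Ng^2)^\alpha.\tag{12}$$
Note also that $J_0/(nN)=\sigma^2+o_P(1/N)$, since $n\ge CN\log N$.

(a) Here $K=\Omega^{d/\gamma}$, and
$$\Omega^{2\alpha}=K^{1-\alpha},\qquad N^\alpha=(N/\Omega^2)^\alpha K^{1-\alpha},\qquad \Omega^2K/N=(\Omega/\Omega_*)^{2+d/\gamma}.$$
Apply Lemma 4 to an index with $|\Delta_i|\le\bar t$. It gives
$$(Ng^2)^\alpha\le C\big(N^\alpha+K^{1-\alpha}\bar t^{\,2\alpha}\big).$$
By (12) and Young's inequality,
$$\bar t^{\,2}\le C(D+K)\le C(N\Omega^{-2}+K).$$
Lemma 4 now gives the upper bounds on $\operatorname{err}_2(\hat I)$ and on $g$.

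When $\Omega/\Omega_*$ is bounded, the lower bound on $1+g^2$ is trivial. When $\Omega\ge C\Omega_*$, the ratio $K/D\ge\frac12(\Omega/\Omega_*)^{d/\gamma}$ is large. Then (12) gives $(Ng^2)^\alpha\ge cK$, that is,
$$Ng^2\ge cK^{1/\alpha}=c\Omega^2K .$$
After enlarging $C$, (1) yields $\operatorname{err}_2(\hat I)^2\ge cK/N$.

In the same range, Lemmas 5 and 6 and the upper bound on $g$ give $-CnK\le J-J_0\le-cnK$. Moreover
$$0\le J-nN\hat\sigma^2\le n\bar t^{\,2}\le CnK .$$
Hence $\sigma^2-\hat\sigma^2\asymp K/N$.

(b) Here $K=\Omega^d\ge cN$ and $D=o(N)$. Lemma 5 gives $J-J_0\le-cnN$. This proves the claim on $\hat\sigma^2$. By (8), it also implies
$$\sum_i\langle\epsilon_i,\Delta_i\rangle\ge cnN.\tag{13}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^\Lambda$ onto the discrete Fourier modes with $|k|_\infty\le\theta L$, where $\theta$ is a small constant. With probability tending to one, $\sum_i|\Pi\epsilon_i|^2\le2(3\theta)^dnN$.

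By Lemma 1, $|\Delta_i|\le C\sqrt N$, and the sum of squared differences of $\Delta_i$ between neighboring pixels is at most $CN(1+g)^2/L^2$. Parseval's identity then gives
$$|\Delta_i-\Pi\Delta_i|\le C\sqrt N\,\frac{1+g}{\theta L}.$$
Split (13) according to $\Pi$ and apply Cauchy–Schwarz to each part. We obtain
$$c\le C\theta^{d/2}+C\,\frac{1+g}{\theta L}.$$
For $\theta$ small and $L$ large, this forces $g\ge cL$. By (1), $\operatorname{err}_2(\hat I)\ge c$. □
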